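\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\allowdisplaybreaks

\title{\LARGE\bf Certifying Safety Margins of Analytic Systems via Trajectory Sensitivities: A Square-Root Law in the Recovery Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The safety margin of a disturbed system is the distance from its nominal parameter value to the nearest value at which it fails to recover. Reciprocal trajectory sensitivities are used to estimate this distance, but the supporting theory is local and requires a simple, hyperbolic region of attraction boundary. This work gives lower bounds on the margin with no assumption on that boundary. We assume that the model is real analytic, with known derivative bounds on a complex neighborhood of its operating envelope, and that a target set lying well inside the region of attraction is known. We give a randomized test which uses $O(\sqrt T)$ simulations, whatever the dimensions. If all of them reach the target at time $T$ with sensitivities at most $1/\gamma$, where $\gamma\le1$, it certifies a margin of order $\gamma e^{-C\sqrt T}$, with a prescribed probability of error. Here $C$ depends on the number $m$ of parameters only through $\sqrt{\log m}$. Gronwall's inequality gives a bound which is exponentially small in $T$. The same margin holds for every parameter value with this recovery time and sensitivity, outside a set of prescribed small measure, and one polynomial system shows that the order $\sqrt T$ in this statement is optimal. We also construct a polynomial system whose recovery boundary has positive measure in an interval, with sensitivities uniformly bounded for all time on that part of the boundary.
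\end{abstract}

\section{Introduction}

After a fault is cleared, a power network may return to its stable equilibrium point (SEP) or lose synchronism. The outcome depends on loads, gains and other quantities which are known only approximately. Following Fisher and Hiskens \cite{Fi25,FH25}, we call the set of parameter values which lead back to the SEP the \emph{recovery region}, its boundary the \emph{recovery boundary}, and the distance from a nominal value to that boundary the \emph{safety margin}. A lower bound on the margin guarantees that all nearby operating conditions are safe.

The derivatives of a trajectory with respect to parameters, or trajectory sensitivities, can be computed along with the trajectory \cite{Hi00}, and their reciprocal has long been used to locate critical parameter values \cite{Ng02}. Fisher \cite{Fi25} studies the reciprocal $G$ of the largest sensitivity along the trajectory. The results of that paper state that $G$ vanishes at generic points of the recovery boundary, and that the Newton-type algorithms of \cite{FH25} converge when started sufficiently near that boundary. They assume that the nonwandering set in the region of attraction (RoA) boundary consists of finitely many hyperbolic equilibria and periodic orbits, as in the classical theory \cite{Ch88}, together with transversality and non-resonance conditions. These assumptions are hard to check in a large model, and they exclude chaotic RoA boundaries \cite{Mc85}. Moreover, finding a boundary point bounds the margin only from above, unless one knows that the starting value was sufficiently close. This leaves open the question behind the method: if simulations show moderate sensitivities, how far away must failure be?

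Simulation-based verification offers partial answers. Gronwall's inequality turns a trajectory which recovers in time $T$ into a margin of order $e^{-LT}$, where $L$ is a Lipschitz constant. Donz\'e and Maler \cite{Do07} use sensitivities in place of $e^{LT}$, which is exact for affine systems and approximate otherwise. Sound methods use bounds on the Jacobian along a tube \cite{Fa15}, or bounds on the sensitivities over an entire set \cite{Me18}. Monte Carlo methods such as \cite{Me13} bound the volume of the failing set but do not show that it is empty. The randomized method of \cite{Gr21} covers all initial states, with a bound on the number of samples which is exponential in the dimension; see also \cite{Li26} for the sample complexity of approximating reachable sets. We know of no earlier lower bound on the margin in terms of sampled values of $G$ whose loss is subexponential in $T$ and which requires no assumption on the dynamics.

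This paper proves such a bound for analytic systems and determines the order of its loss. The positive results require only a target set inside the RoA and regularity bounds on the model (Assumptions~\ref{as:target} and \ref{as:analytic}). Say that a parameter value \emph{passes} if its trajectory stays in the operating envelope, has sensitivities at most $1/\gamma$, and is in the target at time $T$. Our results are as follows.
\begin{enumerate}
\item[(i)] For every nominal value, a test with $O(\sqrt T)$ random simulations certifies a margin of order $\gamma e^{-C\sqrt T}$ if all of them pass. A single random simulation certifies a margin of order $\gamma e^{-CT/\log T}$. The certificate covers every point of a cube, and the probability of issuing a false one is prescribed (Theorem~\ref{thm:main}).
\item[(ii)] Outside a set of prescribed small measure, every passing value has a margin of order at least $\gamma e^{-C\sqrt T}$ (Theorem~\ref{thm:typical}). Both results extend to $C^\infty$ models with bounded derivatives, with loss $e^{o(T)}$ (Theorem~\ref{thm:smooth}).
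\item[(iii)] For one polynomial vector field and suitable disturbances, nearly all values in an interval pass with $\gamma=1$, while all of them have margin at most $e^{-c\sqrt T}$. The same vector field shows that $T/\log T$ is the right order for the single-simulation test (Theorem~\ref{thm:sharp}).
\item[(iv)] Without structural assumptions, $G$ can be bounded away from zero on a part of the recovery boundary of positive measure, even for a polynomial system (Theorem~\ref{thm:silent}).
\end{enumerate}

The construction for (iii) and (iv) also concerns Lyapunov's first method. Perron \cite{Pe30} found a solution of a time-varying system which is unstable although its linearization decays exponentially. The later examples known to us likewise linearize about one distinguished solution \cite{Le07,Iz17}. We obtain a planar quadratic time-varying system in which this happens for a set of solutions of positive area.

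Several of our tools are borrowed. Shrinking a domain repeatedly in order to keep the iterates of a map under control is the method of Yomdin \cite{Yo87,Yo91}. Propagating the smallness of an analytic function from a set of positive measure by a Remez inequality is standard; see \cite{BG73,Br99}. Our example combines Perron's oscillating contraction rates with Branicky's simulation of a map by a two-phase flow \cite{Br95}.

Section~\ref{sec:back} fixes notation and Section~\ref{sec:ex} explains why the simulations are placed at random. The theorems are stated in Section~\ref{sec:res} and proved in Sections~\ref{sec:proof1} and \ref{sec:proof2}. Section~\ref{sec:conc} concludes.

\section{Background}\label{sec:back}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=V(x,p),\qquad x(0)=y(p),
\end{equation}
with state $x\in\RR^n$ and parameter $p\in\RR^m$. As in \cite{Fi25}, the disturbance is modeled by the map $y$. Let $\phi(t,p)$ denote the solution. For $p$ in an open set $J$, let $X_p^s$ be the desired SEP and $W^s(X^s_p)$ its RoA. The recovery region and the safety margin are
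\[
R=\{p\in J: y(p)\in W^s(X^s_p)\},\qquad \mu(p)=\inf_{q\notin R}\|p-q\|_\infty .
\]
A solution which blows up in finite time does not recover. Lower bounds on $\mu$ also hold for the Euclidean margin.

For a matrix $M$, let $\|M\|_1=\sum_{i,j}|M_{ij}|$ and let $\|M\|_2$ be the spectral norm. Put
\[
G_T(p)=\inf_{0\le t\le T}\|\partial_p\phi(t,p)\|_1^{-1},\qquad G(p)=\inf_{T\ge0}G_T(p).
\]
The second function is the one studied in \cite{Fi25}. We give $\CC^m$ the norm $\|\cdot\|_\infty$ and $\CC^n\times\CC^m$ the norm $\|(x,p)\|=\max\{\|x\|_2,\|p\|_\infty\}$, and we write $\|\cdot\|$ for the induced operator norms as well. The extended trajectory $f_t(p)=(\phi(t,p),p)$ satisfies
\begin{equation}\label{eq:Df}
\|Df_t(p)\|\le\max\{1,1/G_T(p)\},\qquad 0\le t\le T.
\end{equation}
For $c\in\RR^m$, let $D(c,\rho)=\{z\in\CC^m:\|z-c\|_\infty\le\rho\}$ be the closed polydisc of radius $\rho$, and let $Q(c,\rho)=D(c,\rho)\cap\RR^m$ be the cube of radius $\rho$. Lebesgue measure is denoted by $|\cdot|$. The \emph{density} of a set $E$ in a cube $Q$ is $|E\cap Q|/|Q|$.

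We use two published results. The first is the multivariate Remez inequality.

\begin{proposition}[Brudnyi and Ganzburg \cite{BG73}]\label{prop:remez}
If a measurable set $E$ has density at least $\eta>0$ in a cube $Q\subset\RR^m$, then every real polynomial $P$ of degree at most $d$ satisfies $\sup_Q|P|\le(4m/\eta)^d\sup_{E\cap Q}|P|$.
\end{proposition}

Applying this to the real part of $e^{i\theta}P$ gives the same bound for complex coefficients. The second result is the analytic smoothing lemma of Jackson, Moser and Zehnder. It is needed only for Theorem~\ref{thm:smooth}.

\begin{proposition}[see {\cite[Lemma 3]{Sa04}}]\label{prop:smooth}
Let $r\ge2$ be an integer, and let $g$ be a real $C^r$ function on a Euclidean space whose derivatives of orders $0$ through $r$ are bounded. There is a constant $C$ such that, for each $\epsilon\in(0,1]$, some entire function $g_\epsilon$ has the following properties. At real points it is real, $|g_\epsilon-g|\le C\epsilon^r$, and $\|Dg_\epsilon-Dg\|_1\le C\epsilon^{r-1}$. If $\|\operatorname{Im}z\|_\infty\le\epsilon$, then $\|Dg_\epsilon(z)-Dg(\operatorname{Re}z)\|_1\le C\epsilon$.
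\end{proposition}

\section{Motivating Example}\label{sec:ex}

The origin is an SEP of $\dot x=x^3-x$, with RoA $(-1,1)$. For large $T$ and $v\in\RR^m$ with $\|v\|_1=1$, compare the disturbances
\[
y_0(p)=1-e^{-2T},\qquad y_v(p)=1-e^{-2T}+(v^\intercal p)^2 .
\]
Under $y_0$, every trajectory reaches $[-1/2,1/2]$ in time $T+O(1)$, and its sensitivity is zero. Under $y_v$ the trajectories and sensitivities are the same whenever $v^\intercal p=0$, but $\mu(0)=e^{-T}$.

Thus the nominal value can have $G=\infty$ and an exponentially small margin. A few more simulations at deterministic locations do not help. Suppose that a deterministic procedure learns about the disturbance only from trajectories and their first-order sensitivities, and makes fewer than $m$ simulations under $y_0$. Some $v$ is orthogonal to all the simulated values, so the procedure cannot distinguish $y_0$ from $y_v$. It cannot soundly certify more than $e^{-T}$.

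Random simulations avoid this obstruction, because an analytic function which is very small on a fixed fraction of a cube is fairly small on the whole cube. We will use this fact $k$ times along the trajectory and apply Gronwall's inequality in between. Each use shrinks the cube by a constant factor. The Gronwall loss corresponds to a time interval of length $T/k$ and is paid only once. The total loss is $e^{O(k+T/k)}$, which is smallest for $k$ of order $\sqrt T$.

\section{Main Results}\label{sec:res}

\subsection{Bounding the Safety Margin via Trajectory Sensitivities}

Fix a compact operating envelope $K\subset\RR^n\times\RR^m$, a closed target set $U\subset K$, and a number $\delta\in(0,1]$.

\begin{assumption}\label{as:target}
Every real point $(x,q)$ within distance $\delta$ of $U$ satisfies $q\in J$ and $x\in W^s(X^s_q)$.
\end{assumption}

\begin{remark}
Assumption~\ref{as:target} is what allows a finite simulation to establish recovery. For a hyperbolic SEP, suitable $U$ and $\delta$ are provided by a local quadratic Lyapunov function.
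\end{remark}

\begin{assumption}\label{as:analytic}
The vector field $V$ extends holomorphically to the open complex $\delta$-neighborhood $\Omega$ of $K$, where $\|\partial_xV\|_2+\|\partial_pV\|_1\le L$. The map $y$ extends holomorphically to the open complex $\delta$-neighborhood of the projection of $K$ onto parameter space, where $\|Dy\|_1\le L_0$. Here $L>0$ and $L_0\ge1$.
\end{assumption}

\begin{remark}
Every real analytic model satisfies Assumption~\ref{as:analytic} for some $\delta$, $L$ and $L_0$. For polynomial and trigonometric models, such as the swing equations, $L$ can be bounded from the coefficients. Neither assumption concerns the RoA boundary.
\end{remark}

For $T>0$ and $\gamma\in(0,1]$, the set of passing parameter values is the closed set
\[
E(T,\gamma)=\{p:\ f_t(p)\in K\text{ for }0\le t\le T,\quad f_T(p)\in U,\quad G_T(p)\ge\gamma\}.
\]
Membership is decided by one simulation with first-order sensitivities, which we take to be exact. Given $\eta\in(0,1]$ and integers $k,\ell\ge1$, define
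\begin{equation}\label{eq:radii}
\Lambda=\log\frac{25m}{\eta},\qquad
\sigma_0=\frac{\delta\gamma}{4L_0}\exp\Big(-\frac{2LT}{k\ell}\Big),\qquad
\sigma_i=\sigma_0\exp\big(-i(2^{\ell+1}-2)\Lambda\big).
\end{equation}
The \emph{sensitivity test} at a nominal value $p_0$ proceeds as follows. For $i=1,\dots,k$, draw $p_i$ uniformly from $Q(p_0,\sigma_i)$. If every $p_i$ lies in $E(T,\gamma)$, certify that $\mu(p_0)\ge\sigma_k$. Otherwise, make no claim.

Theorem~\ref{thm:main} shows that this test is sound at every nominal value.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:target} and \ref{as:analytic} hold, and let $p_0\in\RR^m$. If $E(T,\gamma)$ has density at least $\eta$ in $Q(p_0,\sigma_i)$ for $i=1,\dots,k$, then $Q(p_0,\sigma_k)\subset R$. Consequently, the sensitivity test issues a false certificate with probability less than $\eta$. Moreover:
\begin{enumerate}
\item[(a)] For $\ell=1$ and $k=\lceil\sqrt{LT/\Lambda}\,\rceil$,
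\begin{equation}\label{eq:sqrt}
\sigma_k\ge\frac{\delta\gamma}{4L_0}\exp\big(-4\sqrt{LT\Lambda}-2\Lambda\big).
\end{equation}
\item[(b)] For $k=1$ and $\ell=\lceil\frac12\log_2(2+LT)\rceil$,
\[
\sigma_1\ge\frac{\delta\gamma}{4L_0}\exp\Big(-\frac{3LT}{\log(2+LT)}-4\Lambda\sqrt{2+LT}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The values $T$ and $\gamma$ must be fixed before the samples are drawn, for example from a nominal simulation. If several pairs are tried, their error probabilities add. The state dimension enters only through $\delta$, $L$ and $L_0$. In (a), $k\le\lceil\sqrt{LT}\,\rceil$ for all $m$ and $\eta$.
\end{remark}

\begin{remark}
Write $\mu=\mu(p_0)$. The saddle passage analyzed in \cite{Fi25} produces sensitivities of order $1/\mu$ and recovery times of order $\log(1/\mu)$. Suppose accordingly that $Q(p_0,\mu/2)\subset E(T,\gamma)$, with $\gamma=c_1\mu$, $T=c_2\log(1/\mu)$ and $c_1\le1$. Then the test in (a) succeeds with certainty. As $\mu\to0$ it uses $O(\sqrt{\log(1/\mu)})$ simulations and certifies the radius $\mu\exp(-O(\sqrt{\log(1/\mu)}))=\mu^{1+o(1)}$. Gronwall's inequality certifies a radius of order $\mu^{c_2L}$.
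\end{remark}

Theorem~\ref{thm:typical} shows that nominal values like the one in Section~\ref{sec:ex} are rare: with few exceptions, a passing value has a margin of the size \eqref{eq:sqrt}.

\begin{theorem}\label{thm:typical}
Suppose that Assumptions~\ref{as:target} and \ref{as:analytic} hold. Choose $k$ and $\ell$ as in Theorem~\ref{thm:main}(a), and let $Q$ be any cube of radius at least $\sigma_0$. Then every $p\in E(T,\gamma)\cap Q$ outside a set of measure at most $\eta|Q|$ satisfies
\[
\mu(p)\ge\frac{\sigma_k}{2}\ge\frac{\delta\gamma}{8L_0}\exp\big(-4\sqrt{LT\Lambda}-2\Lambda\big).
\]
\end{theorem}

\begin{remark}
A trajectory can be very sensitive although no parameter value fails, so $G$ gives no general upper bound on $\mu$. There is, however, a converse for complex perturbations. For $p\in E(T,\gamma)$, let $\mu_T^{\CC}(p)$ be the supremum of the radii $\rho$ such that $\|f_t(z)-f_t(p)\|\le\delta/2$ for all $z\in D(p,\rho)$ and $t\le T$. The proof of Theorem~\ref{thm:typical} gives its lower bound for $\mu_T^{\CC}(p)$ as well, and Cauchy's estimate gives $\mu_T^{\CC}(p)\le m\sqrt n\,\delta\,G_T(p)$.
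\end{remark}

Theorem~\ref{thm:smooth} removes analyticity at the price of a larger loss.

\begin{theorem}\label{thm:smooth}
Suppose that Assumption~\ref{as:target} holds. Let $V$ and $y$ be globally defined and $C^r$, for an integer $r\ge2$, with bounded derivatives of orders $0$ through $r$. Suppose that the bounds $L$ and $L_0$ of Assumption~\ref{as:analytic} hold at all real points. Then Theorems~\ref{thm:main} and \ref{thm:typical} remain true after all radii $\sigma_i$, and the lower bounds for them, are multiplied by
\[
c_*(1+T)^{-2}e^{-LT/(r-1)},
\]
where $c_*>0$ does not depend on $T,\gamma,\eta,k,\ell$ or the cubes. If the hypotheses hold for every $r$, this factor can be taken to be $e^{-o(T)}$.
\end{theorem}

\subsection{Optimality and Failure at Infinite Horizon}

Theorem~\ref{thm:sharp} shows that the orders $\sqrt T$ and $T/\log T$ already occur with one parameter and one autonomous vector field.

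\begin{theorem}\label{thm:sharp}
There exist a parameter-independent polynomial vector field on $\RR^8$ with a hyperbolic SEP, data $K,U,\delta,L,L_0$, and constants $c_*,\sigma_*>0$ for which the following hold. In both parts $m=1$, and Assumptions~\ref{as:target} and \ref{as:analytic} are satisfied with these data.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ and all sufficiently large $T$, there is an affine disturbance $y$ such that
\[
\big|[-2,2]\setminus E(T,1)\big|\le\epsilon,\qquad\text{but}\qquad \mu(p)\le e^{-c_*\sqrt T}\ \text{ for all }p\in[-2,2].
\]
\item[(b)] For all sufficiently large $T$ and every $\sigma\in[e^{-c_*T/\log T},\sigma_*]$, there is an affine disturbance $y$ such that $E(T,1)$ has density at least $1/2$ in $Q(0,\sigma)$, but $\mu(0)<\sigma$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) shows that $\sqrt T$ cannot be replaced by $o(\sqrt T)$ in Theorem~\ref{thm:typical}. It also limits the density criterion of Theorem~\ref{thm:main}, however many cubes are used. Indeed, for $\epsilon<1/3$ the Hardy--Littlewood maximal inequality gives a point $p_0\in[-1,1]$ such that $E(T,1)$ has density at least $1/2$ in $Q(p_0,\sigma)$ for every $\sigma\le1$. Part (b) shows that the single-simulation test, run at a radius in the stated range, errs with probability at least $1/2$. These limits concern the information in $E(T,\gamma)$. Methods which use further information about the model, such as \cite{Fa15}, are not subject to them.
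\end{remark}

For bounded sensitivities, the bound \eqref{eq:sqrt} tends to zero as $T\to\infty$. One might still expect $G$ to vanish at Lebesgue almost every point of the recovery boundary. Theorem~\ref{thm:silent} shows that this is false.

\begin{theorem}\label{thm:silent}
\begin{enumerate}
\item[(a)] There is a polynomial vector field on $\RR^8$ with a hyperbolic SEP such that, for every $\epsilon>0$, some affine disturbance $y:\RR\to\RR^8$ satisfies
\[
\big|\partial R\cap[-2,2]\big|\ge4-\epsilon\qquad\text{and}\qquad G(p)\ge1\ \text{ for all }p\in\partial R\cap[-2,2].
\]
\item[(b)] There are bounded real analytic functions $\alpha_1,\alpha_2,\alpha_3$ on $[0,\infty)$ and a set $\Sigma\subset\RR^2$ of positive area with the following properties. Every solution of
\[
\dot x=\alpha_1(t)x+z^2+\alpha_2(t),\qquad \dot z=\alpha_3(t)z+x
\]
starting in $\Sigma$ tends to zero, and all solutions of the linearization along it decay exponentially. Yet every point of $\Sigma$ is a limit of initial conditions whose solutions blow up in finite time.
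\end{enumerate}
\end{theorem}

\begin{remark}
The RoA boundary in (a) contains nonhyperbolic equilibria, so the example lies outside the assumptions of \cite[Theorem 1]{Fi25}. It shows that those assumptions cannot be replaced by regularity of the model.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

Three lemmas are needed. Lemma~\ref{lem:small} is a propagation of smallness inequality with explicit dependence on the dimension.

\begin{lemma}\label{lem:small}
Let $\rho,\sigma,N>0$ and $\eta\in(0,1]$, and suppose that $\rho':=\frac{\eta}{12m}\sqrt{\rho\sigma}$ satisfies $\rho'\ge\sigma$. Let $g$ be holomorphic near $D(c,\rho)$, with $|g|\le1$ on $D(c,\rho)$. If $|g|\le e^{-2N}$ on a subset of $Q(c,\sigma)$ of density at least $\eta$, then $|g|\le e^{-N}$ on $D(c,\rho')$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Translate and rescale so that $c=0$ and $\sigma=1$. We first recall the Bernstein--Walsh bound: a polynomial $P$ of degree at most $d$ satisfies
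\begin{equation}\label{eq:BW}
\sup_{D(0,\rho')}|P|\le(3\rho')^d\sup_{Q(0,1)}|P|.
\end{equation}
To see this, put $w=3\rho'\ge3$. The map $\alpha\mapsto(\alpha w+\bar\alpha/w)/2$ sends the closed unit disc onto a filled ellipse with semiaxes $(w\pm1/w)/2\ge\rho'$. Thus any $z\in D(0,\rho')$ equals $z(w)$, where $z_i(\zeta)=(\alpha_i\zeta+\bar\alpha_i/\zeta)/2$ and $|\alpha_i|\le1$. For $|\zeta|=1$ we have $z(\zeta)\in Q(0,1)$. Since $\zeta^{-d}P(z(\zeta))$ is a polynomial in $1/\zeta$, the maximum principle gives \eqref{eq:BW}.

Let $q=\rho^{-1/2}$. The hypothesis $\rho'\ge1$ gives $q\le1/12$, and clearly $\rho'/\rho\le q$. Fix an integer $j\ge1$ and put $d=\lfloor jN/\log(1/q)\rfloor$, so that $e^{-jN}\le q^d\le e^{-jN}/q$. Let $P$ be the Taylor polynomial of $g^j$ of degree $d$ at the origin. By Cauchy's estimate on complex lines, each homogeneous term of $g^j$ is bounded by one on $D(0,\rho)$. Hence
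\[
|g^j-P|\le\sum_{i>d}(s/\rho)^i\le(s/\rho)^d\quad\text{on }D(0,s),\qquad 0<s\le\rho/2 .
\]
Taking $s=1$ shows that $|P|\le2q^{2d}$ on the given subset. By Proposition~\ref{prop:remez} and \eqref{eq:BW}, on $D(0,\rho')$ we have
\[
|P|\le(12m\rho'/\eta)^d\cdot2q^{2d}=2q^d .
\]
Taking $s=\rho'$ now gives $|g|^j\le3q^d\le(3/q)e^{-jN}$ there. Take $j$th roots and let $j\to\infty$.
\end{proof}

In the next two lemmas Assumption~\ref{as:analytic} holds, $\gamma\in(0,1]$, and $E\subset\RR^m$ is any measurable set such that
\begin{equation}\label{eq:E}
f_t(p)\in K\quad\text{and}\quad\|Df_t(p)\|\le1/\gamma\qquad\text{for all }p\in E,\ 0\le t\le T.
\end{equation}
By \eqref{eq:Df}, $E(T,\gamma)$ is such a set. We solve \eqref{eq:sys} for complex parameter values, keeping time real. Call $D(c,\rho)$ \emph{$t$-controlled} if, for every $z\in D(c,\rho)$ and $0\le s\le t$, the solution $f_s(z)$ exists in $\Omega$ and
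\[
\rho\,\|Df_s(z)\|\le\delta/4 .
\]
In that case $f_s$ is holomorphic near $D(c,\rho)$, and $f_s(D(c,\rho))$ has diameter at most $\delta/2$. A polydisc contained in a $t$-controlled polydisc is also $t$-controlled.

\begin{lemma}\label{lem:step}
Let $0\le t<t+h\le T$, and let $D(c,\rho)$ be $t$-controlled, with $\rho\le\frac14\delta\gamma e^{-2Lh}$. Suppose that $E$ has density at least $\eta$ in $Q(c,\sigma)$ and that $\rho'=\frac{\eta}{12m}\sqrt{\rho\sigma}\ge\sigma$. Then $D(c,\rho')$ is $(t+h)$-controlled.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
For a unit vector $v\in\CC^m$ and a linear functional $\psi$ of norm one on $\CC^n\times\CC^m$, let $g(z)=(4\rho/\delta)\,\psi(Df_t(z)v)$. Then $|g|\le1$ on $D(c,\rho)$, and $|g|\le e^{-2Lh}$ on $E\cap Q(c,\sigma)$ by \eqref{eq:E}. Since $v$ and $\psi$ are arbitrary, Lemma~\ref{lem:small} gives
\[
\rho\,\|Df_t(z)\|\le(\delta/4)e^{-Lh},\qquad z\in D(c,\rho').
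\]
The extended vector field $(V,0)$ has derivative of norm at most $L$ on $\Omega$. Let $s\in[t,t+h]$ be a time up to which all solutions from $D(c,\rho')$ exist in $\Omega$. Gronwall's inequality for the variational equation gives $\rho\|Df_s\|\le\delta/4$ on $D(c,\rho')$. As $\rho'\le\rho$, this polydisc is $s$-controlled. It contains a point of $E$, so its image under $f_s$ lies in the closed $\delta/2$-neighborhood of $K$. This neighborhood is a compact subset of $\Omega$, so all the solutions continue in $\Omega$ for a further time which does not depend on $s$. Therefore $s=t+h$ is reached.
\end{proof}

Lemma~\ref{lem:chain} iterates this step. Its cubes need not be concentric, which will be used for Theorem~\ref{thm:typical}.

\begin{lemma}\label{lem:chain}
Let $\kappa=\eta/(24m)$ and $0<\hat\sigma_0\le\sigma_0$, with $\sigma_0$ as in \eqref{eq:radii}. Let $Q_1\supset\dots\supset Q_k$ be cubes $Q_i=Q(c_i,\hat\sigma_i)$ such that
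\[
0<\hat\sigma_i\le\kappa^{2^{\ell+1}-2}\,\hat\sigma_{i-1}.
\]
If $E$ has density at least $\eta$ in each $Q_i$, then $D(c_k,2\hat\sigma_k)$ is $T$-controlled.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
The polydisc $D(c_1,\hat\sigma_0)$ contains a point of $E$, and $\hat\sigma_0\le\delta/(4L_0)$. Thus $y$ is holomorphic near it, $\|Df_0\|\le L_0$ on it, and its image under $f_0$ lies within $\delta/2$ of $K$. So it is $0$-controlled.

Suppose that $D(c_i,\hat\sigma_{i-1})$ is $(i-1)T/k$-controlled. Set $h=T/(k\ell)$, $\rho_0=\hat\sigma_{i-1}$ and $\rho_{j+1}=2\kappa\sqrt{\rho_j\hat\sigma_i}$. Then
\[
\rho_j=4\kappa^2\hat\sigma_i\,\Gamma^{2^{-j}},\qquad\text{where}\quad
\Gamma=\frac{\rho_0}{4\kappa^2\hat\sigma_i}\ge\frac14\kappa^{-2^{\ell+1}}>1 .
\]
The sequence $\rho_j$ decreases, and $\rho_\ell\ge4\hat\sigma_i\cdot4^{-2^{-\ell}}\ge2\hat\sigma_i$. Also $\rho_j\le\sigma_0\le\frac14\delta\gamma e^{-2Lh}$. We may therefore apply Lemma~\ref{lem:step} $\ell$ times with the cube $Q_i$, which shows that $D(c_i,2\hat\sigma_i)$ is $iT/k$-controlled. If $i<k$, this polydisc contains $D(c_{i+1},\hat\sigma_i)$ because $c_{i+1}\in Q_i$. The claim follows by induction.
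\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $e^{-\Lambda}\le\kappa$, Lemma~\ref{lem:chain} applies to $E=E(T,\gamma)$, $\hat\sigma_i=\sigma_i$ and $c_i=p_0$. Hence $f_T(D(p_0,2\sigma_k))$ has diameter at most $\delta/2$. It meets $U$, because $Q(p_0,\sigma_k)$ meets $E(T,\gamma)$. By Assumption~\ref{as:target}, every real point of $D(p_0,2\sigma_k)$ lies in $R$.

If $\mu(p_0)<\sigma_k$, it follows that the density is less than $\eta$ in some cube $Q(p_0,\sigma_i)$. The index $i$ does not depend on the samples, and $p_i$ passes with probability less than $\eta$. This proves the claim about the test.

Finally, $\log(\delta\gamma/(4L_0\sigma_k))=2LT/(k\ell)+k(2^{\ell+1}-2)\Lambda$. In (a) this equals $2LT/k+2k\Lambda\le4\sqrt{LT\Lambda}+2\Lambda$. In (b), use $2/\ell\le3/\log(2+LT)$ and $2^{\ell+1}\le4\sqrt{2+LT}$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:typical}--\ref{thm:silent}}\label{sec:proof2}

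\begin{proof}[Proof of Theorem~\ref{thm:typical}]
Let $\sigma$ be the radius of $Q$. Divide $Q$ into congruent cubes of radius $\hat\sigma_0=\sigma/\lceil\sigma/\sigma_0\rceil\in[\sigma_0/2,\sigma_0]$, and call these generation $0$. Let $M=\lceil\kappa^{-2}\rceil\le e^{2\Lambda}$. Form generation $i$ by dividing each cube of generation $i-1$ into $M^m$ congruent cubes, of radius $\hat\sigma_i=\hat\sigma_0M^{-i}$. Then $\hat\sigma_k\ge\sigma_k/2$.

Call a cube of one of the generations $1,\dots,k$ \emph{sparse} if $E(T,\gamma)$ has density less than $\eta$ in it. The maximal sparse cubes have disjoint interiors. So the part of $E(T,\gamma)$ covered by sparse cubes has measure at most $\eta|Q|$. Any other $p\in E(T,\gamma)\cap Q$ lies in a chain $Q_1\supset\dots\supset Q_k$ of cubes which are not sparse. By Lemma~\ref{lem:chain}, $D(c_k,2\hat\sigma_k)$ is $T$-controlled, and hence so is its subset $D(p,\hat\sigma_k)$. Since $f_T(p)\in U$, Assumption~\ref{as:target} gives $Q(p,\hat\sigma_k)\subset R$.
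\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
In this proof, constants depend only on the model and on $r,\delta,L,L_0$. Let $\epsilon=c_0(1+T)^{-2}e^{-LT/(r-1)}$, with $c_0\in(0,1]$ small. Then $\epsilon T\le1$ and $\epsilon^{r-1}(1+T)^2e^{LT}\le c_0$. Apply Proposition~\ref{prop:smooth} to the components of $V$ and $y$, and let $f^\epsilon_t$ be the extended trajectory of the smoothed system. This system satisfies Assumption~\ref{as:analytic} on any compact envelope, with $(\delta,L,L_0)$ replaced by $(\epsilon,L+C\epsilon,L_0+C\epsilon)$.

For every real $p$ and $t\le T$, Gronwall's inequality gives
\[
\|f_t^\epsilon(p)-f_t(p)\|\le C\epsilon^r(1+t)e^{Lt}\le\epsilon .
\]
For $p\in E(T,\gamma)$, subtract the two variational equations. Since $DV$ is Lipschitz and $\|Df_s(p)\|\le1/\gamma$,
\[
\|Df_t^\epsilon(p)-Df_t(p)\|\le C\epsilon^{r-1}e^{Lt}+\frac C\gamma\int_0^te^{L(t-s)}\big(\epsilon^{r-1}+\epsilon^r(1+s)e^{Ls}\big)\,ds\le\frac{C'c_0}{\gamma}\le\frac1\gamma .
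\]
Thus $E(T,\gamma)$ satisfies \eqref{eq:E} for the smoothed system, with $\gamma/2$ in place of $\gamma$ and the closed real $\epsilon$-neighborhood of $K$ in place of $K$. As $\epsilon T\le1$, the value of $\sigma_0$ for these new data is at least a constant times $\epsilon\sigma_0$.

Lemma~\ref{lem:chain} therefore applies to the smoothed system with the reduced radii. The real part of the resulting polydisc meets $E(T,\gamma)$, and its image under $f_T$ has diameter at most $\epsilon/2+2\epsilon\le\delta$. The proofs of Theorems~\ref{thm:main} and \ref{thm:typical} now conclude as before. The last assertion follows by letting $r$ tend to infinity sufficiently slowly with $T$.
\end{proof}

Theorems~\ref{thm:sharp} and \ref{thm:silent} rest on one construction. It iterates a chaotic quadratic map at an amplitude $e^{-N}$ so small that the sensitivities do not reveal it. Each iteration takes time of order $N$. If $N$ increases by a constant at each iteration, the amplitude decays faster than the chaos expands, and time $T$ suffices for a number of iterations of order $\sqrt T$.

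Fix $\nu\in\{0,10^{-3}\}$, and let primes denote derivatives with respect to a time variable $\tau$. Define a polynomial system $\xi'=W(\xi)$ of degree eight for $\xi=(u,v_1,v_2,a,b,x,z)\in\RR^7$ by
\begin{equation}\label{eq:W}
\begin{gathered}
u'=-u^2(u+\nu),\quad v_1'=-uv_2,\quad v_2'=uv_1,\quad a'=\lambda_aa,\quad b'=\lambda_bb,\\
x'=(\lambda_a+2\lambda_b-a)x+z^2-a^2b^2(2+u^4),\qquad z'=(\lambda_a+\lambda_b-b)z+x,
\end{gathered}
\end{equation}
where
\[
\lambda_a=-\tfrac12\big[(u+\nu)(1-v_2)-v_1\big],\qquad \lambda_b=-\tfrac12\big[(u+\nu)(1+v_2)+v_1\big].
\]
From now on $C$ denotes absolute constants, and $N_0$ is any number exceeding a sufficiently large absolute constant. For $X_0\in[-1,1]$ and $p\in\RR$, take the initial condition
\[
\xi_0(p)=\big(1/N_0,\ 1,\ 0,\ e^{-N_0/2},\ e^{-N_0/2},\ e^{-3N_0/2}X_0,\ e^{-N_0}p\big).
\]
Put $N=1/u$ and $s=\int_0^\tau u$. The first five components do not depend on $X_0$ or $p$, and differentiation confirms that
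\begin{gather*}
N'=u+\nu,\qquad \frac{dN}{ds}=1+\nu N,\qquad (v_1,v_2)=(\cos s,\sin s),\\
a=e^{-N(1-\sin s)/2},\qquad b=e^{-N(1+\sin s)/2}.
\end{gather*}
In particular $0<a,b\le1$, $ab=e^{-N}$ and $|\lambda_a|,|\lambda_b|\le0.51$. The substitution $x=ab^2X$, $z=abZ$ turns the last two equations of \eqref{eq:W} into
\begin{equation}\label{eq:hidden}
X'=a\,(Z^2-2-u^4-X),\qquad Z'=b\,(X-Z),\qquad (X,Z)(0)=(X_0,p).
\end{equation}

Call the time interval on which $2\pi j\le s\le2\pi(j+1)$ \emph{cycle $j$}. Let $\tau_j,N_j,X_j,Z_j$ be the values at its start. Put
\[
\beta_j=N_j^{-4},\qquad e_j=e^{-\sqrt{N_j}},\qquad h_j=2+\beta_j/2 .
\]
Since $N_0$ is large,
\begin{equation}\label{eq:sizes}
N_j\ge N_0+2\pi j,\quad N_{j+1}\le1.007N_j,\quad \beta_{j+1}\ge0.97\beta_j,\quad e_j\le\frac{\beta_j}{100},\quad \sum_jN_j^{-2}\le\frac1{N_0}.
\end{equation}

\begin{lemma}\label{lem:cycle}
There are numbers $c_j\in[2+\beta_{j+1},2+\beta_j]$, independent of $(X_j,Z_j)$, with the following property. If $|X_j|,|Z_j|\le4$, then the solution of \eqref{eq:hidden} exists and is bounded by $C$ on cycle $j$, and both $X_{j+1}$ and $Z_{j+1}$ lie within $e_j$ of $Z_j^2-c_j$. Let $(\tilde X,\tilde Z)$ solve the variational equation along this solution, and put $M=\max\{|\tilde X_j|,|\tilde Z_j|\}$. Then $(\tilde X,\tilde Z)$ is bounded by $CM$ on the cycle, and both $\tilde X_{j+1}$ and $\tilde Z_{j+1}$ lie within $e_jM$ of $2Z_j\tilde Z_j$.
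\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
Recall that $d\tau=N\,ds$. Over the first half of the cycle, where $\sin s\ge0$,
\[
\int b\,d\tau\le4N_je^{-N_j/2},\qquad
\int a\,d\tau\ge N_j\int_{-\pi/2}^{\pi/2}e^{-1.007N_jw^2/4}\,dw\ge3\sqrt{N_j}.
\]
Over the second half the same bounds hold with $a$ and $b$ exchanged. All errors in this proof will be $O(e^{-3\sqrt{N_j}})=O(e_j^3)$.

By variation of constants, $X$ is a convex combination of $X_j$ and earlier values of $Z^2-2-u^4$. On the first half, as long as $|Z|\le5$, we therefore have $|X|\le25$ and $|Z-Z_j|\le30\int b=O(e_j^3)$. So these bounds hold on the whole first half. At its end the weight of $X_j$ is $e^{-\int a}\le e_j^3$. Hence $X=Z_j^2-c_j+O(e_j^3)$ at that time, where $c_j$ is an average of $2+u^4$ with weights determined by $a$.

On the second half, $Z$ is a convex combination of its value at the midpoint and earlier values of $X$. As long as $|X|\le26$, we have $|Z|\le26$, and $X$ moves by at most $C\int a=O(e_j^3)$. So these bounds also persist. At the end of the cycle the midpoint value of $Z$ has weight at most $e_j^3$. Thus both variables equal $Z_j^2-c_j+O(e_j^3)$.

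The variational equations are $\tilde X'=a(2Z\tilde Z-\tilde X)$ and $\tilde Z'=b(\tilde X-\tilde Z)$, and the same argument applies to them. On the first half, $|\tilde Z|\le2M$, $|\tilde X|\le20M$ and $\tilde Z=\tilde Z_j+O(e_j^3M)$. So $\tilde X=2Z_j\tilde Z_j+O(e_j^3M)$ at the midpoint. On the second half both variables are bounded by $21M$, $\tilde X$ moves by $O(e_j^3M)$, and $\tilde Z$ ends within $O(e_j^3M)$ of $\tilde X$.
\end{proof}

For fixed $X_0$, define
\[
S_j=\{p: |Z_i(p)|<h_i\text{ for }0\le i\le j\},\qquad S=\bigcap_jS_j .
\]
By Lemma~\ref{lem:cycle} and induction, $|X_j|\le4$ on $S_j$, the solution exists through cycle $j$, and $S_j$ is open. Also $[-2,2]\subset S_0\subset[-3,3]$. Lemma~\ref{lem:cantor} shows that $S$ has nearly full measure but closely spaced gaps. Lemma~\ref{lem:blow} shows that solutions starting in the gaps blow up.

\begin{lemma}\label{lem:cantor}
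Every component of $S_j$ has length at most $6\pi2^{-j}$, and $|[-2,2]\setminus S|\le40/N_0$. For $p\in S$ and all $\tau\ge0$, we have $|x|+|z|\le Ce^{-N}$, and the derivatives of $(x,z)$ with respect to $(X_0,p)$ are bounded by $Ce^{-N/2}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cantor}]
Write $\partial$ for $\partial/\partial p$. If $p\in S_{j+1}$, then $Z_j^2>c_j-h_{j+1}-e_j\ge\beta_j/4$. We claim that $\partial Z_j\ne0$ and $|\partial X_j|\le2|\partial Z_j|$ on $S_j$. This holds for $j=0$. If it holds for $j$, then at each point of $S_j$ where $Z_j^2\ge\beta_j/4$, Lemma~\ref{lem:cycle} gives
\begin{equation}\label{eq:cone}
\Big|\frac{\partial X_{j+1}}{2Z_j\partial Z_j}-1\Big|,\ \Big|\frac{\partial Z_{j+1}}{2Z_j\partial Z_j}-1\Big|\ \le\ \frac{e_j}{|Z_j|}\ \le\ N_j^{-2}.
\end{equation}
The claim follows for $j+1$.

Thus $Z_j$ is strictly monotone on each component of $S_j$. The part of that component where $Z_j^2\ge\beta_j/4$ consists of at most two intervals, and $Z_{j+1}$ is strictly monotone on each of them by \eqref{eq:cone}. By induction, $S_j$ has at most $2^j$ components.

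On $S_j$ let $\theta_j=\arccos(Z_j/h_j)\in(0,\pi)$. On $S_{j+1}$, Lemma~\ref{lem:cycle} and \eqref{eq:sizes} give
\[
0<h_{j+1}+Z_{j+1}\le Z_j^2,\qquad 0<h_{j+1}-Z_{j+1}\le4+2\beta_j-Z_j^2\le h_j^2-Z_j^2 .
\]
Together with \eqref{eq:cone}, these imply
\[
|\partial\theta_{j+1}|=\frac{|\partial Z_{j+1}|}{\sqrt{h_{j+1}^2-Z_{j+1}^2}}\ge2(1-N_j^{-2})\,|\partial\theta_j| .
\]
Since $|\partial\theta_0|\ge1/3$ and $\prod_j(1-N_j^{-2})\ge1/2$, we obtain $|\partial\theta_j|\ge2^j/6$. This proves the bound on the lengths.

If $p\in S_j\setminus S_{j+1}$, then either $Z_{j+1}\le-h_{j+1}$, which forces $Z_j^2\le\beta_j$, or $Z_{j+1}\ge h_{j+1}$, which forces $Z_j^2\ge4$. Thus $\cos^2\theta_j\le\beta_j$ or $\sin^2\theta_j\le\beta_j$. This confines $\theta_j$ to a set of measure at most $2\pi N_j^{-2}$. Summing over the components of $S_j$ gives $|S_j\setminus S_{j+1}|\le12\pi N_j^{-2}$. Summing over $j$ gives the bound $40/N_0$.

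Finally, let $p\in S$. By Lemma~\ref{lem:cycle}, $X$ and $Z$ are bounded by $C$, and the size $M$ of a variation grows by a factor of at most $2h_j+e_j\le5$ per cycle. On cycle $j$ we have $5^j\le e^{\pi j}\le e^{N/2}$. Multiplying by $ab^2\le ab=e^{-N}$ gives the last two bounds.
\end{proof}

\begin{lemma}\label{lem:blow}
There is an absolute constant $C_1$ such that, for $p\in[-3,3]\setminus S_j$, the pair $(x,z)$ blows up before the start of cycle $j+\lceil C_1\log N_j\rceil$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:blow}]
The estimates below are made for as long as the solution exists. Let $i\le j$ be the first index with $|Z_i|\ge h_i$. Then $|X_i|\le4$, and $d_i:=|Z_i|-2$ lies in $[\beta_i/2,1]$. Whenever these conditions hold at an index $i$, Lemma~\ref{lem:cycle} gives
\[
Z_{i+1}\ge2+4d_i-\beta_i-e_i\ge2+\tfrac32d_i,\qquad |X_{i+1}-Z_{i+1}|\le2e_i .
\]
So after at most $3+10\log N_j$ cycles we have $\min\{X,Z\}\ge2.9$. At that time $N\le N_j^2$, by \eqref{eq:sizes}.

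For $M\ge2.9$, the quadrant $X,Z\ge M$ is forward invariant under \eqref{eq:hidden}. Suppose that cycle $i$ starts in this quadrant. Then $X'\ge a(M^2-3-X)$, so $X\ge(1-e_i)(M^2-3)$ throughout the second half of the cycle. At its end both variables are therefore at least $(1-e_i)^2(M^2-3)\ge M^2/2$. After $l$ further cycles, $\min\{X,Z\}\ge1.45^{2^l}$ and $N\le1.007^lN_j^2$. Since $ab\ge ab^2\ge e^{-2N}$, we have $x,z>343$ for some $l\le C\log N_j$.

For $x,z\ge0$, \eqref{eq:W} gives $x'\ge z^2-3x-3$ and $z'\ge x-3z$. Let $w'=w^2/6$, with $w=7$ at the time just reached. For $w\ge7$,
\[
(w^3)'=w^4/2<w^4-3w^3-3,\qquad (w^2)'=w^3/3<w^3-3w^2 .
\]
Hence the inequalities $x>w^3$ and $z>w^2$ persist. The function $w$ blows up after time $6/7$, which is less than one cycle.
\end{proof}

It remains to add an SEP. For constants $A>0$ and $B\ge0$, define a vector field for $(\zeta,\omega)\in\RR^7\times\RR$ by
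\begin{equation}\label{eq:embed}
\dot\zeta=\omega^9W(\zeta/\omega)-H\zeta,\qquad \dot\omega=-H\omega,\qquad H=A(1-\omega)(1-2\omega)+B(\zeta_6^2+\zeta_7^2).
\end{equation}
The expression $\omega^9W(\zeta/\omega)$ is a homogeneous polynomial of degree nine. So \eqref{eq:embed} is polynomial, and the origin is a hyperbolic SEP with linearization $-AI$. Take $J=\RR$, $X_0=0$ and the affine disturbance
\[
y(p)=\omega_0\,(\xi_0(p),1),\qquad\omega_0>0 .
\]
Then $\omega$ stays positive and $\frac{d}{dt}(\zeta/\omega)=\omega^8W(\zeta/\omega)$. Hence
\begin{equation}\label{eq:timechange}
\phi(t,p)=\omega(t)\,\big(\xi(\tau(t)),1\big),\qquad\tau(t)=\int_0^t\omega^8,
\end{equation}
where $\xi$ is the solution of \eqref{eq:W} starting from $\xi_0(p)$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take $\nu=0$, $A=1$ and $B=0$. Then $N=N_0+s$ and $\tau_j=2\pi jN_0+2\pi^2j^2$. Let $\mathcal B_\rho$ be the closed Euclidean ball of radius $\rho$ about the origin of $\RR^8$. Choose $\delta\le1$ so that $\mathcal B_{2\delta}$ lies in the RoA, and put $K=\mathcal B_2\times[-3,3]$ and $U=\mathcal B_\delta\times[-3,3]$. For all the disturbances below, Assumptions~\ref{as:target} and \ref{as:analytic} hold with $L_0=1$ and one fixed $L$.

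For $\omega_0\in(0,1/2)$, the function $\omega(t)$ does not depend on $p$ and decreases to zero. Moreover,
\[
\tau(\infty)=\int_0^{\omega_0}\frac{\omega^7\,d\omega}{(1-\omega)(1-2\omega)}
\]
takes every positive value as $\omega_0$ varies. Given $j\ge1$, choose $\omega_0$ so that $\tau(\infty)=\tau_j$. If $\xi$ blows up before $\tau_j$, then $p\notin R$ by \eqref{eq:timechange}.

Now let $p\in S$. By Lemma~\ref{lem:cantor}, $\|\phi(t,p)\|_2\le3\omega(t)$ and $\|\partial_p\phi(t,p)\|_1\le Ce^{-N_0/2}$ for all $t$. As long as $\omega\ge\delta/3$, we have $\dot\tau\ge(\delta/3)^8$. So $\omega(t)\le\delta/3$ for $t\ge C_2\tau_j$, where $C_2=(3/\delta)^8$. Therefore
\begin{equation}\label{eq:pass}
S\subset E(T,1)\qquad\text{whenever }T\ge C_2\tau_j .
\end{equation}

For (a), fix a large $N_0\ge40/\epsilon$, and let $j$ be the largest integer with $C_2\tau_j\le T$. The measure bound follows from \eqref{eq:pass} and Lemma~\ref{lem:cantor}. For large $T$ we have $j\ge\sqrt{T/C_2}/5$, and $i=\lfloor j/2\rfloor$ satisfies $i+\lceil C_1\log N_i\rceil\le j$. By Lemma~\ref{lem:blow}, no point of $[-3,3]\setminus S_i$ recovers. By Lemma~\ref{lem:cantor}, every $p\in[-2,2]$ lies within $6\pi2^{-i}$ of such a point. Thus $\mu(p)\le e^{-c_*\sqrt T}$ for large $T$, with $c_*$ depending only on $C_2$.

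For (b), let $N_0=3\log(3/\sigma)$, which is large if $\sigma_*$ is small, and let $j=\lceil C_1\log N_0\rceil$. Then $\tau_j\le CN_0\log N_0$ and $N_0\le4+3c_*T/\log T$. After decreasing $c_*$, we therefore have $C_2\tau_j\le T$ for all large $T$. Use $q=e^{-N_0/3}p$ as the parameter, so that $p\in[-3,3]$ corresponds to $q\in Q(0,\sigma)$. For $p\in S$, the sensitivity with respect to $q$ is at most $Ce^{-N_0/6}\le1$, so the corresponding values of $q$ still pass. Their density in $Q(0,\sigma)$ is at least $(4-40/N_0)/6\ge1/2$. The value $p=5/2$ lies outside $S_0$, so it does not recover, by Lemma~\ref{lem:blow}. Hence $\mu(0)\le5\sigma/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:silent}]
For (a), take $\nu=0$ and write $\varrho=x^2+z^2$. The coefficients of the last two equations of \eqref{eq:W} are bounded by absolute constants. So there is an absolute $\tau_*>0$ such that, starting from any time at which $\varrho=1$, the solution exists and satisfies $1/4\le\varrho\le4$ for time $\tau_*$. In \eqref{eq:embed} take $A=1/\tau_*$, $B=16A$ and $\omega_0=1$. Along \eqref{eq:timechange},
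\begin{equation}\label{eq:w}
\frac{d}{d\tau}\,\omega^8=-8H,\qquad H=A\big[(1-\omega)(1-2\omega)+16\omega^2\varrho\big].
\end{equation}
Since $H\ge0$ at $\omega=1$, we always have $0<\omega\le1$.

Let $p\in[-2,2]\setminus S$. By Lemma~\ref{lem:blow}, the solution $\xi$ reaches $\varrho=1$ at a first time $\bar\tau$. For $\tau\in[\bar\tau,\bar\tau+\tau_*]$ we have $H\ge A(1-3\omega+6\omega^2)\ge5A/8$. If $\tau(t)$ reached $\bar\tau+\tau_*$, then $\omega^8$ would decrease by at least $5$, which is impossible. So $\tau(t)<\bar\tau+\tau_*$, and $\phi(t,p)$ is bounded and defined for all $t\ge0$. Also $\int_0^\infty\omega^8\,dt<\infty$ and $\dot\omega$ is bounded, so $\omega\to0$. By \eqref{eq:timechange}, $p\in R$.

Let $p\in S$. Then $\varrho\le Ce^{-2N_0}$, so $H<0$ at $\omega=7/8$. Hence $\omega\in[7/8,1]$ for all time, and $p\notin R$. The set $R$ is open, and $S$ has empty interior by Lemma~\ref{lem:cantor}. Therefore $\partial R\cap[-2,2]=S\cap[-2,2]$, and this set has measure at least $4-40/N_0$.

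It remains to bound the sensitivities at $p\in S$. Regard $w=\omega^8$ as a function of $(\tau,p)$. This is possible on any bounded interval of $\tau$, for parameter values near $p$. Differentiating \eqref{eq:w} gives
\[
(\partial_pw)'=-A\omega^{-7}(4\omega-3+32\omega\varrho)\,\partial_pw-128A\omega^2\,\partial_p\varrho,\qquad\partial_pw(0)=0 .
\]
The damping coefficient is at least $A/2$. By Lemma~\ref{lem:cantor} and $d\tau=N\,dN$,
\[
\sup_\tau|\partial_pw|+\int_0^\infty|\partial_pw|\,d\tau\le C\int_0^\infty|\partial_p\varrho|\,d\tau\le C\int_{N_0}^\infty Ne^{-N}dN\le Ce^{-N_0/2}.
\]
Since $t=\int_0^\tau w^{-1}$ and $(7/8)^8\le w\le1$, the derivative of $\tau$ with respect to $p$ at fixed $t$ is also at most $Ce^{-N_0/2}$ in absolute value. As a function of $(\tau,p)$, the state $\omega(\xi,1)$ has $\tau$-derivative bounded by $C$ and $p$-derivative bounded by $Ce^{-N_0/2}$. The chain rule gives $\|\partial_p\phi(t,p)\|_1\le Ce^{-N_0/2}$ for all $t\ge0$. Taking $N_0$ large proves (a).

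For (b), take $\nu=10^{-3}$ and fix $N_0$. With $\tau$ as time, the last two equations of \eqref{eq:W} have the required form. Let $\Sigma$ consist of the points $(e^{-3N_0/2}X_0,e^{-N_0}p)$ with $X_0\in[-1,1]$ and $p$ in the set $S$ belonging to $X_0$. It is a Borel set, and it has positive area by Lemma~\ref{lem:cantor} and Fubini's theorem. Since $N\ge\nu\tau$, the same lemma shows that solutions from $\Sigma$, and all solutions of their linearizations, are $O(e^{-\nu\tau/2})$. For each $X_0$ the set $S$ has empty interior, so Lemma~\ref{lem:blow} gives the final assertion.
\end{proof}

\section{Conclusion}\label{sec:conc}

For analytic systems with a known target set and known derivative bounds, reciprocal trajectory sensitivities sampled at random give lower bounds on safety margins, whatever the structure of the RoA boundary. The number of simulations is bounded independently of the dimensions, and the loss is exponential only in the square root of the recovery time. A polynomial example shows that this order cannot be improved for typical passing parameter values. A related example shows that sensitivities can remain bounded for all time on a recovery boundary of positive measure.

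The bounds are worst-case statements, and the certified radii can be numerically very small when $LT$ is large. We have determined the order of the exponent in $T$, but not its best constant or its optimal dependence on $m$ and $\eta$. Models with state-dependent switching, such as the controller limits of \cite{FH25}, are not covered.

\begin{thebibliography}{99}

\bibitem{Fi25} M.~W. Fisher, ``Computing safety margins of parameterized nonlinear systems for vulnerability assessment via trajectory sensitivities,'' arXiv:2501.07498, 2025.

\bibitem{FH25} M.~W. Fisher and I.~A. Hiskens, ``Determining disturbance recovery conditions by inverse sensitivity minimization,'' arXiv:2501.07516, 2025.

\bibitem{Hi00} I.~A. Hiskens and M.~A. Pai, ``Trajectory sensitivity analysis of hybrid systems,'' \emph{IEEE Trans. Circuits Syst. I}, vol.~47, no.~2, pp.~204--220, 2000.

\bibitem{Ng02} T.~B. Nguyen, M.~A. Pai, and I.~A. Hiskens, ``Sensitivity approaches for direct computation of critical parameters in a power system,'' \emph{Int. J. Electr. Power Energy Syst.}, vol.~24, no.~5, pp.~337--343, 2002.

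\bibitem{Ch88} H.-D. Chiang, M.~W. Hirsch, and F.~F. Wu, ``Stability regions of nonlinear autonomous dynamical systems,'' \emph{IEEE Trans. Automat. Control}, vol.~33, no.~1, pp.~16--27, 1988.

\bibitem{Mc85} S.~W. McDonald, C.~Grebogi, E.~Ott, and J.~A. Yorke, ``Fractal basin boundaries,'' \emph{Physica D}, vol.~17, pp.~125--153, 1985.

\bibitem{Do07} A.~Donz\'e and O.~Maler, ``Systematic simulation using sensitivity analysis,'' in \emph{Hybrid Systems: Computation and Control}, pp.~174--189, 2007.

\bibitem{Fa15} C.~Fan and S.~Mitra, ``Bounded verification with on-the-fly discrepancy computation,'' arXiv:1502.01801, 2015.

\bibitem{Me18} P.-J. Meyer, S.~Coogan, and M.~Arcak, ``Sampled-data reachability analysis using sensitivity and mixed-monotonicity,'' arXiv:1803.02214, 2018.

\bibitem{Me13} P.~J. Menck, J.~Heitzig, N.~Marwan, and J.~Kurths, ``How basin stability complements the linear-stability paradigm,'' \emph{Nature Physics}, vol.~9, pp.~89--92, 2013.

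\bibitem{Gr21} S.~Gruenbacher, R.~Hasani, M.~Lechner, J.~Cyranka, S.~A. Smolka, and R.~Grosu, ``On the verification of neural ODEs with stochastic guarantees,'' in \emph{Proc. AAAI}, 2021. arXiv:2012.08863.

\bibitem{Li26} J.~Liu, I.~Tabbara, H.~Sibai, and E.~Mallada, ``Fundamental limits of sampling-based reachability: Geometry and flow distortion,'' arXiv:2610.40473, 2026.

\bibitem{Pe30} O.~Perron, ``Die Stabilit\"atsfrage bei Differentialgleichungen,'' \emph{Math. Z.}, vol.~32, pp.~703--728, 1930.

\bibitem{Le07} G.~A. Leonov and N.~V. Kuznetsov, ``Time-varying linearization and the Perron effects,'' \emph{Int. J. Bifurcation and Chaos}, vol.~17, no.~4, pp.~1079--1107, 2007.

\bibitem{Iz17} N.~A. Izobov and A.~V. Il'in, ``The version of Perron's effect of replacing the values of characteristic exponents of differential system by a set of positive measure,'' in \emph{International Workshop QUALITDE}, Tbilisi, 2017.

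\bibitem{Yo87} Y.~Yomdin, ``Volume growth and entropy,'' \emph{Israel J. Math.}, vol.~57, pp.~285--300, 1987.

\bibitem{Yo91} Y.~Yomdin, ``Local complexity growth for iterations of real analytic mappings and semicontinuity moduli of the entropy,'' \emph{Ergodic Theory Dynam. Systems}, vol.~11, pp.~583--602, 1991.

\bibitem{BG73} Yu.~A. Brudnyi and M.~I. Ganzburg, ``On an extremal problem for polynomials in $n$ variables,'' \emph{Math. USSR-Izv.}, vol.~7, pp.~345--356, 1973.

\bibitem{Br99} A.~Brudnyi, ``On local behavior of analytic functions,'' arXiv:math/9908105, 1999.

\bibitem{Br95} M.~S. Branicky, ``Universal computation and other capabilities of hybrid and continuous dynamical systems,'' \emph{Theoret. Comput. Sci.}, vol.~138, no.~1, pp.~67--100, 1995.

\bibitem{Sa04} D.~A. Salamon, ``The Kolmogorov--Arnold--Moser theorem,'' \emph{Math. Phys. Electron. J.}, vol.~10, paper~3, 2004.

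\end{thebibliography}

\end{document}
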